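# A Spectral Gradient Method with Random Parameter and Its Polylogarithmic Complexity for Smooth Convex Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral gradient method is proposed whose parameter is a random length, drawn before the run, divided by the norm of the current gradient. It uses no momentum, matrix, line search or function value. For every convex function on $\mathbb R^n$ with Lipschitz gradient and a minimizer, it reaches accuracy $\varepsilon$ with high probability in $O(\log^{a_n}(1/\varepsilon))$ iterations, where $a_n=(2n+5)2^{n+1}$. For strongly convex functions in fixed dimension, its dependence on the condition number is polylogarithmic. Conversely, every gradient method that chooses bounded steps from the observed gradients needs $\Omega(\log^n(1/\varepsilon))$ iterations in the worst case. The constants are very large, and the results are theoretical.

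## 1. Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and differentiable and attains its minimum $f^*$ at a point $x^*$. We write $g=\nabla f$ and $g_k=g(x_k)$. If $g$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex, we put $\kappa=L/\mu$.

Spectral conjugate gradient methods [1] have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$

The case $\alpha_k=1$, $\beta_k=0$ gives the spectral gradient methods, beginning with that of Barzilai and Borwein [2]. The purpose of the scalar parameters is to overcome ill-conditioning without storing a matrix.

Zhou, Yang and Cao [3] added a third term to $d_k$, fitted the direction to a memoryless BFGS matrix, and replaced one coefficient by a random number. Their analysis treats all values of this number alike and gives no rate. Their work suggests the question studied here: how much of the effect of ill-conditioning can a spectral parameter and a random choice remove?

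Steepest descent needs order $\kappa$ iterations to halve the error. Das Gupta et al. [4] gave examples on which classical conjugate gradient methods do no better. Nesterov's method needs order $\sqrt\kappa$, which is optimal when the dimension is unrestricted [5, 6].

Raydan and Svaiter [7] multiplied the exact steepest descent step by a random factor. Altschuler and Parrilo obtained the order $\kappa^{0.787}$ with a deterministic stepsize schedule [8], and the order $\sqrt\kappa$ on separable functions with random stepsizes [9]. Randomized schedules have since given further polynomial gains for gradient descent [10] and for the heavy-ball method [11]. All these bounds are dimension-free and polynomial in $\kappa$ or $1/\varepsilon$.

Two works are closest to ours. Kelner et al. [12] nested long and short gradient steps recursively. They obtained polylogarithmic dependence on $\kappa$ when $f$ is a sum of a fixed number of well-conditioned functions on orthogonal subspaces. Davis, Drusvyatskiy and Jiang [13] alternated short steps with long Polyak steps, and proved local, nearly linear convergence under fourth-order growth and further regularity conditions.

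For general convex functions in fixed dimension, logarithmic complexity is attained by cutting-plane methods [6]. Blanchard, Zhang and Jaillet [14] obtained polylogarithmic complexity with linear memory. These methods are free to query points off the gradient line.

We show that gradient steps alone suffice. To our knowledge, this is the first subpolynomial bound for a stepsize rule that covers all smooth convex functions in every fixed dimension. Let $\|x_0-x^*\|\le R$. The results are as follows.

(i) For each integer $m\ge2000$, at most $m^{a_n}$ normalized gradient steps give $f-f^*\le2^{9-m}LR^2$ with probability at least $1-2^{-m}$. The distribution of their lengths depends only on $n$, $m$ and $R$.

(ii) For strongly convex $f$ with Lipschitz gradient and fixed $n$, the complexity is polylogarithmic in $\kappa$.

(iii) A single random sequence of lengths serves all dimensions and all convex functions with a minimizer and a locally Hölder gradient. For each such function, the best error almost surely decays faster than every power of $k$.

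(iv) If the stepsizes are chosen from the observed gradients and the steps have length at most $R$, the exponent of the logarithm cannot be smaller than $n$.

The nesting of steps follows the idea of [12]. Normalized steps with geometrically decreasing lengths go back to Shor and Goffin [15, 16]. The new ingredients are a random interruption of the inner steps and an induction on subspaces that requires no decomposition of $f$.

Section 2 defines the method, Section 3 proves (i)–(iii), and Section 4 proves (iv). Section 5 lists what remains open.

## 2. A Spectral Gradient Method with Random Parameter

Put $u(x)=g(x)/\|g(x)\|$. Given lengths $\ell_k>0$, the iteration is

$$x_{k+1}=x_k-\theta_kg_k=x_k-\ell_ku(x_k),\qquad \theta_k=\frac{\ell_k}{\|g_k\|}.\tag{3}$$

At a point with zero gradient, we set $u=0$ and $\theta_k=0$.

A *schedule* is a finite list of lengths. Its *total length* is $\sum\ell_k$, and its *energy* is $\sum\ell_k^2$. Running (3) from a starting point produces a *path*, which includes its first and last points.

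Fix an integer $m\ge2000$ and define

$$b_p=(2n+5)(2^p-1),\qquad q_p=m^{-b_p-2}\qquad(0\le p\le n),$$

$$A_p=m^{b_{p-1}+2n+3},\qquad \gamma_p=m^{-2(n-p+1)}\qquad(1\le p\le n).$$

These numbers satisfy

$$q_{p-1}A_p=m^{2n+1},\qquad q_{p-1}\gamma_pA_p\ge m.\tag{4}$$

We define three random schedules of *depth* $p$ and *scale* $\sigma>0$. The schedule $\mathrm{Probe}(0,\sigma)$ is empty. For $1\le p\le n$ the definitions are recursive, and every call uses fresh randomness.

- $\mathrm{Stage}(p,\sigma)$ consists of $A_p^2$ *rounds*. A round is a copy of $\mathrm{Probe}(p-1,m\sigma/A_p)$ followed by one step of length $\gamma_p\sigma/A_p$.
- $\mathrm{Sweep}(p,\sigma)$ is the concatenation of $\mathrm{Stage}(p,2^{-j}\sigma)$ for $j=0,\dots,m-1$.
- $\mathrm{Probe}(p,\sigma)$ is obtained from a copy of $\mathrm{Sweep}(p,\sigma)$. With probability $1/2$, keep the whole sweep. Otherwise, choose one of its $m$ stages uniformly, and choose one of all the steps in that stage with probability proportional to its length. Delete the chosen step and everything after it.

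In a narrow valley, the gradient is usually almost perpendicular to the floor. A sweep settles towards the floor, and at some unknown moment the gradient acquires a useful component along it. The random cut guesses this moment, and the next, longer step uses that component.

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, $R>0$ and $m\ge2000$.

*Step 1.* Draw $(\ell_0,\dots,\ell_{T-1})$ from $\mathrm{Sweep}(n,4R)$.

*Step 2.* Apply (3) for $k=0,\dots,T-1$ and return $x_T$.

**Lemma 1.** *The following hold for every outcome of the random choices.*

*(a) $\mathrm{Stage}(p,\sigma)$ has energy at most $2\gamma_p^2\sigma^2$. A sweep or probe of depth $p\ge1$ and scale $\sigma$ has energy at most $3\gamma_p^2\sigma^2\le3m^{-4}\sigma^2$.*

*(b) The total length of $\mathrm{Stage}(p,\sigma)$ lies between $m\sigma$ and $m^{b_p}\sigma$.*

*(c) $\mathrm{Sweep}(n,\sigma)$ has at most $m^{a_n}$ steps, where $a_n=(2n+5)2^{n+1}$.*

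*Proof.* We use induction on $p$. Probes of depth zero contribute nothing.

(a) The last steps of the rounds have total energy $\gamma_p^2\sigma^2$. For $p\ge2$, the probes add at most $3\gamma_{p-1}^2m^2\sigma^2=3m^{-2}\gamma_p^2\sigma^2$. Summing over the scales $2^{-j}\sigma$ gives the bound for sweeps, and hence for probes.

(b) The last steps of the rounds have total length $A_p\gamma_p\sigma\ge m\sigma$. Each probe has total length at most $2m^{b_{p-1}+1}\sigma/A_p$. The whole stage therefore has total length at most $A_pm^{b_{p-1}+2}\sigma=m^{b_p}\sigma$.

(c) Let $K_p$ be the largest number of steps in a sweep of depth $p$, with $K_0=0$. Then

$$K_p+1\le m^2A_p^2(K_{p-1}+1)\le m^{(2n+5)2^p}(K_{p-1}+1).$$

Multiplying these inequalities gives the claim. □

The next lemma records the classical inequalities for subgradient steps [15].

**Lemma 2.** *Let $f$ be convex and differentiable. For every $z\in\mathbb R^n$,*

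$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\ell_k^2-2\ell_k\langle u(x_k),x_k-z\rangle,\tag{5}$$

$$\ell_k\langle u(x_k),x_k-z\rangle\ge\theta_k\bigl(f(x_k)-f(z)\bigr).\tag{6}$$

*If $S=\{f\le c\}$ is nonempty, then*

$$\operatorname{dist}(x_{k+1},S)^2\le\operatorname{dist}(x_k,S)^2+\ell_k^2-2\theta_k\max\{f(x_k)-c,0\}.\tag{7}$$

*Proof.* Expanding the square gives (5), and convexity gives (6). If $x_k\in S$, then (7) is immediate. Otherwise, apply (5) and (6) with $z$ the projection of $x_k$ onto $S$. □

In particular, along a path on which $f\ge f(z)$, the squared distance to $z$ increases by at most the energy spent.

## 3. Convergence Analysis

Lemmas 5–8 use the following two assumptions.

**Assumption 3.** The function $f$ is convex and differentiable and has a minimizer $x^*$.

**Assumption 4.** Numbers $\varepsilon,D>0$ and a closed ball $\Omega$ with center $x^*$ and radius at most $D$ are given, such that

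$$\|g(x)-g(y)\|\le\frac{\varepsilon}{4D}\quad\text{whenever }x,y\in\Omega\text{ and }\|x-y\|\le2^{2-m}D.$$

Let $U=\{x\in\Omega:f(x)>f^*+\varepsilon\}$. Dividing the segment from $x^*$ to $x$ into $2^{m-2}$ equal parts gives

$$\|g(x)\|\le2^{m-4}\varepsilon/D\qquad(x\in\Omega).\tag{8}$$

By convexity, $\|g\|\ge\varepsilon/D$ on $U$. Since $\|u(x)-u(y)\|\le2\|g(x)-g(y)\|/\|g(x)\|$, it follows that

$$\|u(x)-u(y)\|\le\tfrac12\qquad(x,y\in U,\ \|x-y\|\le2^{2-m}D).\tag{9}$$

We first show that a confined path has few wide pieces of small energy. This is a discrete relative of the length bound for steepest descent curves [17].

**Lemma 5.** *Let $0<\sigma\le D$ and $s>0$. Suppose that a path lies in $U$, has diameter at most $\sigma$, and has energy at most $\sigma^2$. Consider subpaths with no step in common, each of diameter greater than $s$ and energy at most $s^2/16$. Their number is at most $80m\sigma^2/s^2$.*

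*Proof.* Let $\bar x$ minimize $f$ over the path. Put $\delta=\varepsilon\sigma/D$ and $c=f(\bar x)-\delta$. By (8), every point of the path satisfies

$$\delta\le f(x_k)-c\le2^{m-3}\delta.$$

The point $\bar x+(\sigma/D)(x^*-\bar x)$ has value at most $c$ and lies within $2\sigma$ of the first point of the path.

For the $m$ integers $r=-2,\dots,m-3$, define

$$S_r=\{f\le c+2^r\delta\},\qquad \Delta_{r,k}=\operatorname{dist}(x_k,S_r)^2+\ell_k^2-\operatorname{dist}(x_{k+1},S_r)^2.$$

By (7), all $\Delta_{r,k}$ are nonnegative. Telescoping gives $\sum_{r,k}\Delta_{r,k}\le5m\sigma^2$. It remains to show that each subpath contributes at least $s^2/16$ to this sum.

Take a subpath with first point $x$. Choose $r\in\{0,\dots,m-3\}$ such that the minimum of $f-c$ over the subpath lies in $(2^{r-1}\delta,2^r\delta]$. The subpath meets $S_r$. If $\operatorname{dist}(x,S_r)\ge s/4$, summing $\Delta_{r,k}$ up to its first point in $S_r$ gives at least $s^2/16$.

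Otherwise, choose $v\in S_r$ with $\|x-v\|<s/4$. Some point of the subpath is farther than $s/2$ from $v$. Let $\tau$ be the sum of the $\theta_k$ over the subpath. Since $f(v)-f(x_k)\le2^{r-1}\delta$ there, (5) and (6) yield

$$\frac{s^2}{4}<\frac{s^2}{16}+\frac{s^2}{16}+2^r\delta\tau.$$

On the subpath, $f$ exceeds the level defining $S_{r-2}$ by at least $2^{r-2}\delta$. Hence (7) gives $\sum_k\Delta_{r-2,k}\ge2^{r-1}\delta\tau>s^2/16$. □

We now formulate two properties, which will be proved together by induction. For a subspace $W$, let $Q_W$ be the orthogonal projection onto $W^\perp$.

Call a run of a sweep or probe of scale $\sigma$ *exceptional* if its path is not contained in $U$ or has diameter greater than $\sigma$. For a probe of depth $p$ ending at $y$, define its *score* for $W$ by

$$X=\begin{cases}8q_p,&\text{if the run is exceptional},\\ \|Q_Wu(y)\|,&\text{otherwise}.\end{cases}$$

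Thus $0\le X\le1$.

**Property $(P_p)$.** For every starting point, every $\sigma\in(0,D]$ and every subspace $W$ of dimension $p$, the score of $\mathrm{Probe}(p,\sigma)$ satisfies $\mathbb EX\ge q_p$.

Call the path $x_0,\dots,x_T$ of a stage of scale $\sigma$ *good for $W$* if $\|x_T-z\|\le\sigma/8$ for every $z$ for which the following three conditions hold:

(a) the path lies in $U$, and $f(z)\le f(x_k)$ for all $k$;

(b) the set $\{x_0,\dots,x_T,z\}$ has diameter at most $\sigma$;

(c) $\sum_k\ell_k\|Q_Wu(x_k)\|\le\sigma/20$, and $\|Q_W(x_k-z)\|\le\sigma/20$ for all $k$.

**Property $(G_p)$.** For every starting point, every $\sigma\in(0,D]$ and every subspace $W$ of dimension $p$, the path of $\mathrm{Stage}(p,\sigma)$ is good for $W$ with probability at least $1-e^{-m}$.

Property $(P_0)$ holds because the score of an empty probe for $W=\{0\}$ is either $8q_0$ or $1$.

**Lemma 6.** *For $1\le p\le n$, Property $(P_{p-1})$ implies Property $(G_p)$.*

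*Proof.* Write $A=A_p$, $q=q_{p-1}$, $s=m\sigma/A$, $\ell=\gamma_p\sigma/A$, $Q=Q_W$ and $P=I-Q$. By (4),

$$\sigma/\ell\le qA^2/m,\qquad s/\sigma\le q/m^2.\tag{10}$$

In round $t$, let the probe start at $w_t$ and end at $y_t$.

The point $z$ may depend on the whole path, so we first work with a fixed net. Let $Z$ be an $s$-net of the ball of radius $\sigma$ about $x_0$, with $|Z|\le(3\sigma/s)^n\le A^n$.

For $\zeta\in Z$, let $v_t\in W$ be the unit vector in the direction of $P(w_t-\zeta)$. If this vector vanishes, use a fixed unit vector of $W$. Let $X_t(\zeta)$ be the score of the $t$th probe for $W\cap v_t^\perp$. This subspace has dimension $p-1$ and is determined before the probe starts. Therefore $\mathbb E[X_t(\zeta)\mid\text{earlier rounds}]\ge q$.

Since $e^{-X}\le1-0.6X$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(-\sum_tX_t(\zeta))\le e^{-0.6qA^2}$. By Markov's inequality and a union bound,

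$$\sum_tX_t(\zeta)>\tfrac12qA^2\quad\text{for all }\zeta\in Z,\tag{11}$$

except with probability at most

$$A^ne^{-qA^2/10}\le\exp\bigl(nA-m^{2n+1}A/10\bigr)\le e^{-m}.$$

We show that (11) makes the path good. Suppose that $z$ satisfies (a)–(c) but $\|x_T-z\|>\sigma/8$. Lemmas 1 and 2 give $\|x_k-z\|\ge\sigma/9$ for every $k$. Choose $\zeta\in Z$ within $s$ of $z$. Then

$$\|P(w_t-\zeta)\|\ge\sigma/9-\sigma/20-s\ge\sigma/20.$$

Suppose that the $t$th probe is not exceptional. Then $w_t-\zeta$ and $y_t-z$ differ by at most $2s$. Also, $\langle u(y_t),y_t-z\rangle\ge0$ by (6). Using (c), we obtain

$$|\langle u(y_t),P(w_t-\zeta)\rangle|\le\langle u(y_t),y_t-z\rangle+\frac{\sigma}{20}\|Qu(y_t)\|+2s.$$

Consequently,

$$X_t(\zeta)\le\|Qu(y_t)\|+|\langle u(y_t),v_t\rangle|\le2\|Qu(y_t)\|+\frac{20}{\sigma}\langle u(y_t),y_t-z\rangle+\frac{40s}{\sigma}.\tag{12}$$

A step of length $\ell$ is taken at each $y_t$, so (c) gives $\sum_t\|Qu(y_t)\|\le\sigma/(20\ell)$. Next, sum (5) over the stage. All its inner products are nonnegative and the energy is at most $\sigma^2$, so

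$$\sum_t\langle u(y_t),y_t-z\rangle\le\sigma^2/\ell.$$

Because the path lies in $U$, every exceptional probe has diameter greater than $s$. Its energy is at most $s^2/16$ by Lemma 1. By Lemma 5, there are at most $80A^2/m$ such probes. Combining these bounds with (10) and (12), we find

$$\sum_tX_t(\zeta)\le\frac{640qA^2}{m}+\frac{21\sigma}{\ell}+\frac{40A^2s}{\sigma}\le\frac{662}{m}qA^2<\tfrac12qA^2.$$

This contradicts (11). □

**Lemma 7.** *For $1\le p\le n$, Property $(G_p)$ implies Property $(P_p)$.*

*Proof.* Consider the full sweep from which the probe is cut. If it is exceptional with probability at least $1/4$, then the probe is exceptional with probability at least $1/8$. In this case $\mathbb EX\ge q_p$.

Otherwise, apply $(G_p)$ to each stage, conditionally on the earlier stages. With probability at least $3/4-me^{-m}\ge1/2$, the sweep is not exceptional and all its stages are good for $W$. Put $\sigma_j=2^{-j}\sigma$. We claim that on this event some stage $j$ satisfies

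$$\sum_{k\in\text{stage }j}\ell_k\|Q_Wu(x_k)\|>\sigma_j/40.\tag{13}$$

Suppose not. Let $\Gamma_j$ be the path from the start of stage $j$ to the end of the sweep. We prove by induction that $\operatorname{diam}\Gamma_j\le\sigma_j$ for $0\le j\le m-1$. For $j=0$, this holds because the sweep is not exceptional.

Assume it for some $j<m-1$, and let $z$ minimize $f$ over $\Gamma_j$. Since (13) fails at every stage, each $x\in\Gamma_j$ satisfies

$$\|Q_W(x-z)\|\le\sum_{i\ge j}\sigma_i/40\le\sigma_j/20.$$

Thus (a)–(c) hold for stage $j$, and this stage ends within $\sigma_j/8$ of $z$. All later points have value at least $f(z)$. By Lemmas 1 and 2, their squared distances to $z$ are at most $\sigma_j^2/64+3m^{-4}\sigma_j^2\le\sigma_j^2/16$. Hence $\operatorname{diam}\Gamma_{j+1}\le\sigma_j/2$, which completes the induction.

The last stage therefore has diameter at most $\sigma_{m-1}\le2^{1-m}D$. By (9), each of its directions has inner product at least $1/2$ with its first direction. By Lemma 1(b), its endpoints are then at least $m\sigma_{m-1}/2$ apart. This contradiction proves (13).

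Now fix a nonexceptional sweep satisfying (13). Its initial parts are also nonexceptional. Cutting it at step $k$ therefore gives the score $\|Q_Wu(x_k)\|$. By Lemma 1(b), the expected score over the cut is at least

$$\frac1{2m}\cdot\frac{\sigma_j/40}{m^{b_p}\sigma_j}.$$

It follows that $\mathbb EX\ge m^{-b_p-1}/160\ge q_p$. □

Lemmas 6 and 7 establish $(G_n)$. For $W=\mathbb R^n$ we have $Q_W=0$, so condition (c) is automatic.

**Lemma 8.** *Suppose that $\|x_0-x^*\|\le D/4$ and that the squared radius of $\Omega$ is at least $\|x_0-x^*\|^2+3m^{-4}D^2$. With probability at least $1-2^{-m}$, the last point $x_T$ of $\mathrm{Sweep}(n,D)$ satisfies $f(x_T)-f^*\le2\varepsilon$.*

*Proof.* By Lemmas 1 and 2, the path stays in $\Omega$. With probability at least $1-me^{-m}\ge1-2^{-m}$, all stages are good for $\mathbb R^n$. We work on this event.

Put $S=\{f\le f^*+\varepsilon\}$ and $\sigma_j=2^{-j}D$. We claim that after $j$ stages the distance to $S$ is at most $\sigma_j/4$. This holds for $j=0$. Assume it for $j$.

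If stage $j$ meets $S$, then (7) and Lemma 1 show that it ends within $\sigma_j/8$ of $S$. Otherwise, it lies in $U$. Let $z$ be the projection of its first point onto $S$. By Lemma 2, the whole stage stays within $\sigma_j/2$ of $z$. Conditions (a)–(c) hold, so it ends within $\sigma_j/8=\sigma_{j+1}/4$ of $z$. The claim follows.

Thus $\operatorname{dist}(x_T,S)\le2^{-m-2}D$. Convexity and (8) give

$$f(x_T)-f^*\le\varepsilon+\|g(x_T)\|\operatorname{dist}(x_T,S)\le2\varepsilon.\qquad\square$$

**Theorem 9.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\|x_0-x^*\|\le R$ for a minimizer $x^*$. For every integer $m\ge2000$, Algorithm 1 takes at most $m^{a_n}$ steps, and*

$$\mathbb P\bigl(f(x_T)-f^*\le2^{9-m}LR^2\bigr)\ge1-2^{-m},\qquad \mathbb E[f(x_T)-f^*]\le2^{10-m}LR^2.$$

*Proof.* Take $D=4R$, let $\Omega$ have radius $D$, and put $\varepsilon=2^{4-m}LD^2$. Assumption 4 holds, so Lemma 8 gives the first bound. For every outcome, Lemmas 1 and 2 give $\|x_T-x^*\|^2\le2R^2$, and hence $f(x_T)-f^*\le LR^2$. The second bound follows. □

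**Corollary 10.** *Suppose in addition that $f$ is $\mu$-strongly convex. Let $K\ge1$ be an integer, let $0<\delta<1$, and put*

$$m=\bigl\lceil\max\{2000,\ 12+\log_2\kappa,\ \log_2(K/\delta)\}\bigr\rceil.$$

*Run Algorithm 1 successively with radii $R,R/2,\dots,2^{1-K}R$, starting each run where the previous one ended. This takes at most $Km^{a_n}$ steps. With probability at least $1-\delta$, it ends within $2^{-K}R$ of $x^*$.*

*Proof.* By Theorem 9 and strong convexity, a successful run with a valid radius $R'$ ends at squared distance at most $2^{10-m}\kappa R'^2\le R'^2/4$ from $x^*$. The probability that some run fails is at most $K2^{-m}\le\delta$. □

The next theorem removes the need to know $R$, the accuracy, or even the dimension.

**Theorem 11.** *Let $f$ satisfy Assumption 3, and let $g$ be Hölder continuous of some order $\nu\in(0,1]$ on each bounded set. Let $x_0$ be arbitrary.*

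*(a) There is a random infinite sequence of lengths, with distribution depending only on $n$, for which almost surely*

$$\min_{i\le k}f(x_i)-f^*\le\exp\bigl(-k^{1/(a_n+2)}\bigr)\quad\text{for all large }k.$$

*(b) There is a random infinite sequence of lengths, with one distribution for all $n$, $f$ and $x_0$, for which almost surely $\min_{i\le k}f(x_i)-f^*=o(k^{-r})$ for every $r>0$.*

*In both cases, $x_k$ converges almost surely to a minimizer.*

*Proof.* (a) For $m=2000,2001,\dots$, run a sweep with parameter $m$, depth $n$ and scale $m$. The total energy is at most $\sum_m3m^{-2}<1$. Let $\Omega$ have center $x^*$ and squared radius $\|x_0-x^*\|^2+1$, and let $H>0$ be a Hölder constant of $g$ on $\Omega$.

For all large $m$, Lemma 8 applies to sweep $m$, conditionally on the earlier sweeps, with

$$D=m,\qquad\varepsilon=4mH(2^{2-m}m)^\nu.$$

By the Borel–Cantelli lemma, almost surely sweep $m$ ends with error at most $2^{-\nu m/2}$ for all large $m$. By then at most $m^{a_n+1}$ steps have been taken. Choosing $m=\lfloor k^{1/(a_n+1)}\rfloor$ proves the bound.

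(b) Let $n_m$ be the largest integer with $a_{n_m}\le28+\ln m$. Build sweep $m$ with $n_m$ in place of $n$. Since $a_1=28$, we have $n_m\ge1$, and $n_m\to\infty$.

Once $n_m\ge n$, regard $f$ as a function on $\mathbb R^{n_m}$ that does not depend on the extra coordinates. The argument in (a) again bounds the error after sweep $m$ by $2^{-\nu m/2}$. At most $m^{29+\ln m}$ steps have then been taken. For large $k$, we may therefore use $m=\lfloor\exp(\tfrac12\sqrt{\ln k})\rfloor$. Since $m/\ln k\to\infty$, the claim follows.

In both cases, a subsequence of the bounded sequence of sweep endpoints converges to a minimizer $z$. By Lemma 2, $\|x_k-z\|^2+\sum_{i\ge k}\ell_i^2$ is nonincreasing. Hence $x_k\to z$. □

**Remark 12.** The division by $\|g_k\|$ is essential. Suppose instead that at most $T$ parameters $\theta_k$ are drawn in advance. On $f(x)=\lambda x^2/2$ with $x_0=R$, the output is $\pi(\lambda)R$, where $\pi$ is a random polynomial of degree at most $T$ with $\pi(0)=1$. If finite on $[0,L]$, the function $\lambda\,\mathbb E\pi(\lambda)^2$ is a polynomial with derivative $1$ at zero. Markov's inequality for polynomials then gives expected error at least $LR^2/(4(2T+1)^2)$ for some $\lambda\in[0,L]$.

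## 4. A Lower Bound for Gradient Methods with Bounded Steps

Cutting-plane methods need only $O(n\log(1/\varepsilon))$ gradients [6]. For gradient methods with bounded steps, we show that the exponent of the logarithm must grow with $n$.

An *admissible rule* generates $x_{k+1}=x_k-\theta_kg_k$ with $\|x_{k+1}-x_k\|\le R$. The real number $\theta_k$ may be any measurable function of $n,L,R,\varepsilon$, the iterates and gradients seen so far, and a random seed. The rule does not see function values. Algorithm 1 is admissible.

**Theorem 13.** *For every $n$ there are $c_n,C_n>0$ with the following property. Let $LR^2/\varepsilon\ge C_n$, and fix an admissible rule and a point $x_0$. Then there is a convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $\|x_0-x^*\|\le R$ such that, with probability at least $1/2$,*

$$f(x_k)-f^*>\varepsilon\quad\text{for all }k\le c_n\log^n(LR^2/\varepsilon).$$

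*Proof.* We first take $x_0=0$ and $R=\sqrt n$. Let $J$ be a sufficiently large integer, and put $\beta=4^{-J}$ and $T=J^n-1$. Constants denoted by $C$ depend only on $n$. We write $x^i$ for the $i$th coordinate of $x$, and $x^{<i}$ and $x^{\le i}$ for its first $i-1$ and first $i$ coordinates.

*The function.* Put $M_1=1/\beta$, $r_1=1$, and

$$\eta_i=\beta r_i,\qquad M_{i+1}=\frac{M_i}{\beta^2\eta_i},\qquad r_{i+1}=\frac{\beta\eta_i^2}{M_{i+1}}.$$

Each of these numbers is a power of $\beta$ with exponent depending only on $i$.

Let $\psi_1$ be a constant drawn uniformly from $[0,1]$. For $i\ge2$, fix a smooth $\chi_i\ge0$, supported in $(-1,1)^{i-1}$, whose integer translates sum to $1$. Define

$$\psi_i(y)=r_i\sum_{a\in\mathbb Z^{i-1}}\xi_{i,a}\,\chi_i(y/\eta_{i-1}-a),$$

where all random coefficients are independent and uniform on $[0,1]$.

Fix a smooth, even, convex function $h$ with $h(0)=0$ and $h'(t)=\operatorname{sign}t$ for $|t|\ge1$. Set

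$$e_i(x)=x^i-\psi_i(x^{<i}),\qquad f(x)=\|x\|^2+\sum_{i=1}^nM_i\eta_i\,h\bigl(e_i(x)/\eta_i\bigr).$$

Both $M_i\|\nabla\psi_i\|$ and $M_i\|\nabla^2\psi_i\|$ are at most $C\beta$. It follows that $I\preceq\nabla^2f\preceq L_JI$, where $L_J=\beta^{-c}$ and $c$ depends only on $n$. At the point where all $e_i$ vanish, $f\le n$. Hence $\|x^*\|^2\le f^*\le n$.

For $k\le T$ we have $\|x_k\|\le\sqrt n\,T$, so

$$\bigl|\partial_if(x_k)-M_ih'(e_i(x_k)/\eta_i)\bigr|\le M_1/2.\tag{14}$$

Suppose that $i\ge2$ and $|e_i(x_k)|\ge\eta_i$. By (14), step $k$ changes each of the first $i-1$ coordinates by at most $4\sqrt n\,M_{i-1}/M_i=4\sqrt n\,\beta^2\eta_{i-1}$. Since $\|\nabla\psi_i\|\le Cr_i/\eta_{i-1}$ and $T\beta\to0$, we obtain the following fact.

**(F)** During consecutive steps, up to time $T$, taken from points with $|e_i|\ge\eta_i$, the vector $x^{<i}$ varies by at most $\eta_{i-1}$ in the maximum norm, and $\psi_i(x^{<i})$ varies by at most $\eta_i$.

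For $i=1$, only the last assertion is needed, and it is trivial.

*Searches.* For $i\ge1$, call an index $k\le T$ *$i$-new* if

$$\|x_k^{\le i}-x_j^{\le i}\|_\infty>5\eta_i\quad\text{for all }j<k.$$

Declare $0$ to be the only $0$-new index.

Each $(i-1)$-new index $k$ starts an *$i$-search*. It consists of the indices $k,\dots,k'-1$, where $k'\ge k$ is the first index with $|e_i(x_{k'})|\le4\eta_i$. The search is *complete* if $k'\le T$. It is *short* if it is complete and contains at most $J$ indices that are $i$-new.

Suppose that an index $j\le T$ of the search is not $i$-new. Then some $j'<j$ has $\|x_j^{\le i}-x_{j'}^{\le i}\|_\infty\le5\eta_i$. This $j'$ also belongs to the search. For $i=1$ that is clear. For $i\ge2$, (F) and the newness of $k$ show that all points before $x_k$ are at distance greater than $4\eta_{i-1}\ge5\eta_i$ from $x_j$ in the first $i-1$ coordinates.

By (F), $e_i(x_j)$ and $e_i(x_{j'})$ differ by at most $6\eta_i$. Both have modulus greater than $4\eta_i$, so they have the same sign. Thus only $i$-new indices can reveal a new sign.

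*Short searches are unlikely.* Fix $i$ and $k$. Condition on the seed, on all $\psi_j$ with $j\ne i$, and on the coefficients of $\psi_i$ used at $x_0,\dots,x_{k-1}$, exposed in that order. This determines $x_0,\dots,x_k$.

Suppose that $k$ is $(i-1)$-new. By (F), the search and its terminal point involve only the coefficients $\xi_{i,a}$ with $\|x_k^{<i}/\eta_{i-1}-a\|_\infty<2$. There are at most $4^n$ of them. None has been exposed, so they are still independent and uniform. For $i=1$, there is just the coefficient $\psi_1$.

Call one of these coefficients $\xi$, and fix the differences between the others and $\xi$. In the region concerned, $\psi_i$ is now $r_i\xi$ plus a fixed function. During the search, the gradient of $f$ therefore depends on $\xi$ only through the sign of $e_i$.

Take two values of $\xi$ whose searches are complete, have the same length, and have the same string of signs at their $i$-new indices. By induction on the index, they produce the same iterates, including the terminal one. At that point both have $|e_i|\le4\eta_i$. The two values therefore differ by at most $8\eta_i/r_i=8\beta$.

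Short searches have at most $(T+1)2^{J+1}$ combinations of length and string. So the values of $\xi$ giving a short search have measure at most $8\beta(T+1)2^{J+1}$. Integrating over the differences, each of which lies in $[-1,1]$, gives probability at most $CJ^n2^{-J}$. By a union bound over $i$ and $k$, no search is short with probability at least $1-CJ^{2n}2^{-J}\ge1/2$.

*Counting steps.* Assume that no search is short. We claim that every complete $i$-search has at least $J^{n-i+1}$ indices. This is clear for $i=n$.

For $i<n$, a complete $i$-search contains $i$-new indices $k_0<\dots<k_J$. For $t<J$, the $(i+1)$-search starting at $k_t$ terminates before $k_{t+1}$. Otherwise, (F) would contradict the newness of $k_{t+1}$. The $i$-search thus contains $J$ disjoint complete $(i+1)$-searches, and downward induction proves the claim.

Since $T<J^n$, the $1$-search is not complete. By (14), $\|g_k\|\ge1$ for all $k\le T$, and therefore

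$$f(x_k)-f^*\ge\frac1{2L_J}\qquad(k\le T).$$

By averaging, there is one fixed $f$ for which this holds with probability at least $1/2$ over the seed.

*Rescaling.* For general $L$, $R$ and $x_0$, use the function

$$\frac{LR^2}{nL_J}\,f\!\left(\frac{\sqrt n\,(x-x_0)}{R}\right).$$

Admissible rules correspond under this change of variables, and the error becomes at least $LR^2/(2nL_J^2)$. Take the largest $J$ with $2nL_J^2<LR^2/\varepsilon$. It is at least a positive multiple, depending only on $n$, of $\log(LR^2/\varepsilon)$. □

## 5. Conclusion

In every fixed dimension, a spectral parameter formed from a random length and the current gradient norm gives polylogarithmic complexity on smooth convex functions. For admissible rules, the best exponent of $\log(1/\varepsilon)$ lies between $n$ and $(2n+5)2^{n+1}$.

We have not closed this gap, and we do not know whether a deterministic list of lengths can replace the random one. The bounds improve on accelerated methods only at extremely high accuracy or extremely large condition number, so no practical advantage is claimed. Whether a comparable bound holds for three-term methods under a Wolfe line search, the setting of [3], is a further question.
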